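# Edges and Windows: An Optimal Edge Theorem for Turn-to-Bearing Encounters with Uncertain Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the uncertainty in an encounter between two turn-to-bearing vehicles must be examined to establish safety for all future time. Each vehicle turns in a known direction, with a fixed radius, a final bearing, and a varying speed that are known only to lie in intervals. The two radii, the two bearings, and the ratio of average speeds range over a five-dimensional box. Provided that the four speed bounds are not all equal, we prove that every maximal time interval of possible collisions contains a collision from one of 24 fixed edges of this box. The same edges give the exact worst-case miss distance. No 23 edges suffice for all encounters, and neither does any fixed finite grid. The proof rests on a maximum principle for differences of arrival times.

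## 1 Introduction

An aircraft that is advised to turn will not fly exactly the radius, bearing, and speed that were planned. A safety argument must cover every combination of deviations by both aircraft in an encounter.

Kouskoulas et al. [1] model this situation with *non-deterministic turn-to-bearing* motion, a circular arc followed by a straight leg, whose parameters are restricted to intervals. The possible positions of a vehicle form a wave that travels through a fixed envelope. They compute exactly when the wave covers a given point, and then treat the whole conflict area by polygonal overapproximation.

We ask a different question about the same model: *which combinations of deviations need to be examined at all?* It is tempting to set every parameter to an extreme value, but this misses collisions. Even one intermediate parameter seems too few, because two approaching waves can first touch in the middle of both fronts.

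We show that one intermediate parameter is nevertheless enough. The first contact may require two, but at some time before the waves separate there is a collision that requires at most one.

The contributions of this paper are:

- a list of 24 one-parameter families that detects every collision window, unless both speeds are exactly known and equal (Theorem 1);
- an extension to miss distance and arbitrary protected zones (Corollary 1);
- a proof that no shorter list of edges works (Theorem 2);
- a reduction of each family to a bounded number of sign tests, in exact real arithmetic (Theorem 3).

The results concern an unbounded time horizon. We show by example that neither this restriction nor the hypothesis on speeds can be removed.

Section 2 reviews earlier work. Section 3 develops the geometry of a single wave, and Section 4 proves the edge theorem. Section 5 establishes its sharpness, and Section 6 shows how to check an edge. Sections 7 and 8 give future work and conclusions.

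## 2 Literature Review

The closest work is [1], which extends [2]. It contains formally verified orderings of turn-to-bearing paths by length, formulas for the shortest and longest paths to a point, and a pointwise collision criterion. Lemmas 1 and 2 below recast that material in the form we need. The test over the full conflict area in [1] is conservative and depends on a choice of tiling, whereas ours is an equivalence.

Kheterpal, Tang, and Jeannin [3] describe the region swept by a convex polygon using the trajectories of its active corners. Our test also follows corners, but their polygon is rigid and has a known trajectory, while we have two deforming, non-convex waves.

Erzberger and Heere [4] analyze separation for turns followed by straight flight, and Feurgard et al. [5] check conflicts between given Dubins paths. Chapman et al. [6] describe the region reachable by a turn-constrained pursuer. Dias and Rey [7] treat interval uncertainty in the velocities of aircraft that fly straight. To our knowledge, no earlier work reduces two uncertain turns to edges of the parameter box.

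The form of our result is borrowed from robust control. There, stability of a family of polynomials can be decided on four vertices [8], on the edges of a polytope [9], or on a prescribed list of segments [10]. Those theorems rely on affine dependence on the parameters, which we do not have. We use instead an extreme-point argument in the style of Bauer's maximum principle, together with the following classical fact [11, Ch. VI].

**Zoretti's theorem.** *If $Z_0$ is a component of a compact plane set $Z$ and $\varepsilon>0$, there is a simple closed curve that encloses $Z_0$, misses $Z$, and lies within distance $\varepsilon$ of $Z_0$.*

## 3 Geometric Foundations for Turn-to-Bearing Waves

### 3.1 Kinematics

We describe each vehicle in its own frame, reflected if necessary, so that it starts at the origin along the $x$-axis and turns left. Its bounds on radius, bearing, and speed satisfy
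$$0<r_\alpha\le r_\beta,\qquad 0<\theta_\alpha\le\theta_\beta<2\pi,\qquad 0<s_\alpha\le s_\beta .$$
A path $(r,\theta)$ is *admissible* if it respects these bounds. Write $u(\phi)=(\cos\phi,\sin\phi)$ and $n(\phi)=(-\sin\phi,\cos\phi)$. After a distance $L$, the vehicle has heading $\phi=\min(L/r,\theta)$ and has flown straight for $\ell=L-r\phi$. Its position is
$$p=r(\sin\phi,\,1-\cos\phi)+\ell\,u(\phi).$$
Differentiating, with $u=u(\phi)$ and $n=n(\phi)$, gives
$$u\cdot dp=dL-(\phi-\sin\phi)\,dr,\qquad n\cdot dp=\ell\,d\phi-(1-\cos\phi)\,dr. \tag{1}$$

The position at time $t$ depends on the speed profile only through its average over $[0,t]$. We may therefore take the speed $s\in[s_\alpha,s_\beta]$ to be constant. The position $X(t)$ is then continuously differentiable in $(r,\theta,s,t)$, and (1) gives
$$X_s=t\,u,\qquad X_r=-(\phi-\sin\phi)\,u-(1-\cos\phi)\,n,\qquad X_\theta=\ell\,n. \tag{2}$$

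Let $(\rho,\psi)$ be polar coordinates of $p$. During the turn $\psi=\phi/2$, and on the straight leg $\psi$ increases from $\theta/2$ towards $\theta$. Since $n\cdot p=-r(1-\cos\phi)$, the path without its starting point is the polar graph
$$\rho=r\,q_\theta(\psi),\qquad q_\theta(\psi)=\frac{1-\cos\phi}{\sin(\phi-\psi)},\qquad \phi=\min(\theta,2\psi),\qquad 0<\psi<\theta .$$
We set $q_\theta(\psi)=\infty$ for $\psi\ge\theta$. This makes $q$ jointly continuous, with values in $(0,\infty]$.

### 3.2 Shortest and Longest Paths

**Lemma 1 (Path ordering, after [1]).** *Suppose the paths $(r,\theta)$ and $(r',\theta')$ reach $p\neq0$ at lengths $L$ and $L'$. If $r\le r'$ or $\theta\le\theta'$, then $L\le L'$. Also, $q_\theta(\psi)$ is non-increasing in $\theta$.*

*Proof.* For fixed $p$, the arrival heading $\phi\in(\psi,2\psi]\cap(0,2\pi)$ determines $r$ and $\ell$, and $\ell>0$ unless $\phi=2\psi$. By (1),
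$$\frac{dr}{d\phi}=\frac{\ell}{1-\cos\phi},\qquad \frac{dL}{d\phi}=(\phi-\sin\phi)\frac{dr}{d\phi}.$$
So $r=\rho/q_\theta(\psi)$ and $L$ both increase strictly with $\phi=\min(\theta,2\psi)$. ∎

We name three corners of the rectangle of admissible paths, and use the same letters for the curves they trace. The *inner*, *outer*, and *rear* paths are
$$I=(r_\alpha,\theta_\beta),\qquad O=(r_\beta,\theta_\alpha),\qquad B=(r_\beta,\theta_\beta).$$
The rectangle has two *front sides*, $r=r_\alpha$ and $\theta=\theta_\alpha$, and two *back sides*, $r=r_\beta$ and $\theta=\theta_\beta$. Their members are *front paths* and *back paths*. The paths $I$ and $O$ are of both kinds.

The envelope $E$ is the union of the admissible paths, and $U=E\setminus(I\cup O)$. For $p\in E$, let $d_{\min}(p)$ and $d_{\max}(p)$ be the least and greatest lengths at which an admissible path reaches $p$. Because $\ell\le|p|+2r$,
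$$|p|\le d_{\min}(p)\le d_{\max}(p)\le |p|+(2\pi+2)r_\beta. \tag{3}$$

**Lemma 2 (Envelope and timing).**

1. *Every $p\in E$ lies on a front path and on a back path. Any front path through $p$ reaches it at length $d_{\min}(p)$, and any back path at length $d_{\max}(p)$.*
2. *$E$ is closed, $U$ is open, and $\mathbb R^2\setminus U$ is connected and unbounded.*
3. *The functions $t_e=d_{\min}/s_\beta$ and $t_l=d_{\max}/s_\alpha$ are continuous on $E$. The vehicle can be at $p$ at time $t$ exactly when $t_e(p)\le t\le t_l(p)$.*

*Proof.* By Lemma 1, each nonzero point of $E$ satisfies
$$0<\psi<\theta_\beta,\qquad r_\alpha q_{\theta_\beta}(\psi)\le\rho\le r_\beta q_{\theta_\alpha}(\psi). \tag{4}$$
The two front sides join $I$ to $O$, as do the two back sides. By the intermediate value theorem, each point satisfying (4) lies on a front path and on a back path. The rest of part 1 follows from Lemma 1.

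By (3) and compactness of the rectangle, $E$ is closed. The set $U$ is given by (4) with strict inequalities, so it is open. A point outside $E$ is joined to a nearest point of $E$ by a segment that misses $U$ and ends on $I\cup O$. Since $I\cup O$ is connected and unbounded, part 2 follows.

If $p_j\to p$ in $E$, any subsequential limit of front paths through $p_j$, with their lengths, is a front path through $p$ with its length. So $d_{\min}$ is continuous, and likewise $d_{\max}$. Finally, by monotonicity of $q$, the bearings of admissible paths through $p$ form an interval. The length varies continuously over that interval, so every intermediate arrival time occurs. ∎

### 3.3 Developable Timing Surfaces

A wave has curved edges, but the surfaces that they trace in space and time bend in only one direction.

Call a function on an open plane set *convex developable* if it is locally convex, and every point is the midpoint of a non-degenerate segment on which the function is affine.

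**Lemma 3 (Developable timing).** *$d_{\min}$ is convex developable on $U$, and $d_{\max}$ is convex developable on $U\setminus B$.*

*Proof.* Let $L_r(p)$ be the length to $p$ when the radius is fixed at $r$ and the bearing is free. Where $\ell>0$, the pair $(\phi,\ell)$ is a local coordinate system, and (1) gives
$$\nabla L_r=u,\qquad \nabla^2L_r=nn^{T}/\ell. \tag{5}$$
So $L_r$ is locally convex there, and it is affine along straight legs.

Let $M_\theta(p)$ be the length when the bearing is fixed at $\theta$ and the radius is free. It is defined for $0<\psi<\theta$. On either side of the ray $\psi=\theta/2$ we have $\ell\,d\phi=0$, so
$$\nabla M_\theta=u-k(\phi)\,n,\qquad k(\phi)=\frac{\phi-\sin\phi}{1-\cos\phi}. \tag{6}$$
This gradient is continuous across the ray, and it is constant for $\psi\ge\theta/2$. For $\psi<\theta/2$,
$$M_\theta=\frac{\rho\psi}{\sin\psi},\qquad \nabla^2M_\theta=\frac{2\psi-\sin2\psi}{\rho\sin^3\psi}\;n(\psi)n(\psi)^T. \tag{7}$$
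Thus $M_\theta$ is locally convex, and it is linear along rays from the origin.

Now let $p\in U$. All admissible turning arcs of radius $r_\alpha$ lie in $I$, so an admissible path of that radius can reach $p$ only with $\ell>0$. There are three cases.

- If $\rho<r_\alpha q_{\theta_\alpha}(\psi)$, then $d_{\min}=L_{r_\alpha}$ near $p$.
- If $\rho>r_\alpha q_{\theta_\alpha}(\psi)$, then $d_{\min}=M_{\theta_\alpha}$ near $p$.
- If equality holds, both functions are defined near $p$. At each nearby point $d_{\min}$ equals one of them, and by Lemma 1 it is at least as large as both. It is therefore their maximum, which is convex near $p$. It is affine along the straight leg of $(r_\alpha,\theta_\alpha)$.

For $p\in U\setminus B$ there are two cases. If $\rho<r_\beta q_{\theta_\beta}(\psi)$, then $d_{\max}=M_{\theta_\beta}$ near $p$. Otherwise $d_{\max}=L_{r_\beta}$ near $p$, with $\ell>0$ because all admissible turning arcs of radius $r_\beta$ lie in $B$. ∎

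The crease of $d_{\max}$ along $B$ is the reason that the rear path appears in our test.

**Lemma 4 (Maximum principle).** *Let $F$ and $G$ be convex developable on a nonempty bounded open set $V$ and continuous on its closure. Then $F-G$ attains its minimum and its maximum over $\overline V$ on $\partial V$.*

*Proof.* Among the minimizers, take a point $p$ farthest from the origin. Suppose $p\in V$. On a short segment centered at $p$, the function $F$ is affine and $G$ is convex. So $F-G$ is concave with a minimum at the midpoint, and is therefore constant on the segment. One endpoint is farther from the origin than $p$, a contradiction. For the maximum, exchange $F$ and $G$. ∎

## 4 Reasoning about Collisions on the Edges of the Parameter Box

### 4.1 The Test Edges

An *encounter* consists of two vehicles, marked by superscripts 1 and 2, with distinct starting points. Their initial headings and turn directions are arbitrary. A *scenario* is an admissible choice of radius, bearing, and constant speed for each vehicle. A *collision window* is a connected component of the set of times at which some scenario has $X^1(t)=X^2(t)$.

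Scaling both speeds only rescales time. So whether a scenario ever collides depends only on
$$(r^1,\theta^1,r^2,\theta^2,\lambda),\qquad \lambda=s^1/s^2\in[\,s^1_\alpha/s^2_\beta,\ s^1_\beta/s^2_\alpha\,].$$
These points form a box $Q$. An *edge* of $Q$ leaves one coordinate free and fixes each of the others at a specified end of its interval. There are 80 edges, and we select 24 *test edges*. In the table, $(a,b)$ is either $(1,2)$ or $(2,1)$.

| Type | Speeds | Paths | Edges |
|---|---|---|---|
| Crossing | $\lambda$ is free | Each vehicle flies $I$ or $O$ | 4 |
| Corner meets back | $a$ highest, $b$ lowest | $a$ flies $I$ or $O$; $b$ ranges over one back side | 8 |
| Front meets corner | $a$ highest, $b$ lowest | $a$ ranges over one front side; $b$ flies $I$, $O$, or $B$ | 12 |

**Theorem 1 (Edge theorem).** *Suppose that $s^1_\alpha,s^1_\beta,s^2_\alpha,s^2_\beta$ are not all equal. Then every collision window contains a time at which a scenario on a test edge collides. In particular, the encounter is collision-free for all time if and only if its 24 test edges are.*

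### 4.2 Proof of the Edge Theorem

On the conflict area $C=E^1\cap E^2$, define
$$f_{ab}=t_e^a-t_l^b .$$
By Lemma 2, the points at which a collision is possible form the closed set
$$K=\{p\in C: f_{12}(p)\le0,\ f_{21}(p)\le0\}.$$
Neither starting point is in $K$. Since $f_{12}+f_{21}\le0$, every zero of either function is in $K$.

Write $\Gamma^a=I^a\cup O^a$. Call $p\in K$ a *witness* if

- (W1) $p\in\Gamma^1\cap\Gamma^2$, or
- (W2) for some order $(a,b)$, we have $f_{ab}(p)=0$ and $p\in\Gamma^a\cup\Gamma^b\cup B^b$.

Every witness is the site of a collision on a test edge. In case (W1), $d_{\min}=d_{\max}$ for both vehicles, so the collision can be flown along inner or outer paths. In case (W2), vehicle $a$ on any front path through $p$ at its highest speed meets vehicle $b$ on any back path through $p$ at its lowest speed. One of these paths can be taken to be a corner listed in the table.

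Let $K_0$ be a component of $K$. The pairs $(p,t)$ with $p\in K_0$ and
$$\max(t_e^1,t_e^2)\le t\le\min(t_l^1,t_l^2)$$
form a connected set, so their times lie in a single window. It therefore suffices to show that every component $K_0$ contains a witness. Suppose that one does not.

**Step 1: $K_0\subset U^1\cap U^2$.** Suppose $p\in K_0\cap\Gamma^a$. Follow the inner or outer path backwards from $p$ for as long as it remains in $K$. Since $K$ is closed and excludes the starting point, we stop at a point $p'\in K_0$ other than that starting point.

As $p'$ is not a witness, it lies in $U^b$, and both $f_{12}(p')$ and $f_{21}(p')$ are negative. These conditions are open, so the path remains in $K$ a little longer. This is a contradiction.

**Step 2: if $s^a_\beta\ne s^b_\alpha$, then $f_{ab}<0$ on $K_0$.** By (3),
$$f_{ab}(p)=|p|\,(1/s^a_\beta-1/s^b_\alpha)+O(1),$$
so the zero set $Z$ of $f_{ab}$ is compact. Suppose a component $Z_0$ of $Z$ meets $K_0$. Then $Z_0\subset K_0$. By Step 1 and the failure of (W2), $Z_0$ lies in the open set
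$$\Omega=U^a\cap(U^b\setminus B^b).$$

Zoretti's theorem gives a simple closed curve $J\subset\Omega\setminus Z$ that encloses $Z_0$. The complement of $\Omega$ is the union of $\mathbb R^2\setminus U^a$, $\mathbb R^2\setminus U^b$, and $B^b$. Each of these sets is connected, unbounded, and disjoint from $J$. Hence the inside of $J$ lies in $\Omega$.

The function $f_{ab}$ has one strict sign on $J$. By Lemmas 3 and 4 it has that sign inside $J$ as well, which contradicts its vanishing on $Z_0$.

**Step 3: reduction to a tie in speeds.** The four speed bounds are not all equal, so we can order the vehicles to have $s^b_\beta>s^a_\alpha$. Step 2 gives $f_{ba}<0$ on $K_0$.

The set $K_0$ is closed, nonempty, and not the whole plane, so it contains a boundary point. There $f_{ab}=0$, since otherwise Step 1 would give a disk about that point contained in $K$. By Step 2, this forces $s^a_\beta=s^b_\alpha$.

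We also have $K_0\cap B^b=\emptyset$. Indeed, any point of this intersection lies in $U^1\cap U^2$ and has $f_{ba}<0$. It has $f_{ab}<0$ because it is not a witness. Following $B^b$ backwards then gives the contradiction of Step 1. Thus $K_0\subset\Omega$.

**Step 4: the tie.** On $K_0$, the ratio $t_e^a/t_l^b$ is continuous and at most 1. By (3) it tends to 1 at infinity, so it attains a minimum $\mu\le1$. Let $S\subset K_0$ be the closed set of minimizers. The points of $S$ at which $t^a_e$ is least form a nonempty compact set. Choose one of them, $p$, farthest from the origin.

Take a short segment in $\Omega$, centered at $p$, on which $t_e^a$ is affine, $t_l^b$ is convex, and $f_{ba}<0$. The function $h=t_e^a-\mu t_l^b$ is concave on this segment and vanishes at $p$. It is non-negative on $K_0$, and $f_{ab}\le h$. So any half of the segment on which $h\le0$ lies in $K$, hence in $K_0$, and has $h=0$ throughout.

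By concavity, $h\le0$ on at least one half. Then $h=0$ on that half, and concavity gives $h\le 0$ on the other half too. The whole segment therefore lies in $S$.

The affine function $t_e^a$ is least at the midpoint of the segment, so it is constant there. One endpoint is farther from the origin than $p$, which contradicts the choice of $p$. ∎

### 4.3 Protected Zones

In practice, a conflict occurs when $X^1-X^2$ enters a protected zone $\mathcal Z$. The zone may be a disk, or a larger set that also accounts for uncertain initial positions.

**Corollary 1 (Protected zones and miss distance).** *Assume the speed hypothesis of Theorem 1, and let $\mathcal Z$ be any plane set that excludes $X^1(0)-X^2(0)$. Every maximal interval of possible conflict times contains a conflict time of a scenario on a test edge. The infimum of $|X^1(t)-X^2(t)|$ over all scenarios and all $t\ge0$ is unchanged if scenarios are restricted to the test edges.*

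*Proof.* Suppose that a scenario has $X^1(t)-X^2(t)=z\in\mathcal Z$. Translate vehicle 2 by $z$. The starting points remain distinct, and $t$ lies in a collision window of the new encounter. That window consists of conflict times of the original encounter, and Theorem 1 applies to it.

Taking $\mathcal Z=\{z\}$ shows that every attainable relative position other than the initial one is attained on a test edge. The initial one is attained by every scenario. ∎

## 5 Sharpness of the Edge Theorem

### 5.1 The Number of Edges

Identify $Q$ with $[0,1]^5$ by rescaling each interval. Call a subset of the cube *sufficient* if it contains a colliding scenario for every unsafe encounter that satisfies the hypothesis of Theorem 1.

**Theorem 2 (Optimality).** *A sufficient union of edges contains at least four edges in the direction of $\lambda$, and at least five in each of the other four directions. It therefore has at least 24 edges. No finite set of points is sufficient.*

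We use envelopes that overlap in a wedge for the first count, and waves that only graze each other for the second.

*Proof.* **Wedges.** Start vehicle 1 at $(-1,0)$, with final directions in $[80^\circ,120^\circ]$ measured from the $x$-axis. Start vehicle 2 at $(1,0)$, with final directions in $[60^\circ,100^\circ]$. Give both vehicles radii in $[\varepsilon,2\varepsilon]$.

Each path stays within $4\varepsilon$ of the ray from its start in its final direction. For small $\varepsilon$, two paths with extreme bearings therefore meet exactly when their directions are $80^\circ$ and $100^\circ$. Neither starting point lies in $C$, so by (3) the ratios of path lengths to points of $C$ lie in a compact subset of $(0,\infty)$. Choose the interval for $\lambda$ to contain that subset in its interior.

This encounter is unsafe. Any edge that detects it has $\lambda$ free and has the two bearings just identified. By choosing each turn direction, we can make either bearing the lower or the upper end of its interval. Four different edges are therefore needed.

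**Grazing encounters.** Let $\xi$ be the radius or the bearing of one vehicle $v$, and let $w$ be the other vehicle. We construct a nominal scenario that collides at a point $p$ at time 1, and then a small box in which every collision has the nominal value of $\xi$.

Vehicle $v$ has turned through a small angle $\varepsilon$ at time 1. Its parameters, and its arrival time $T$ at points near $p$ when $\xi$ is free, are as follows.

- If $\xi=\theta^v$, take $(r,\theta,s)=(1,\varepsilon,1)$ and $T=L_r$.
- If $\xi=r^v$, take $s=\sqrt{1+k(\varepsilon)^2}$, $r=s/\varepsilon$, $\theta=2\varepsilon$, and $T=M_\theta/s$.

By (5)–(7), $m=\nabla T(p)$ is a unit vector. As $\varepsilon\to0$,
$$\nabla^2T(p)=\kappa\,m^\perp(m^\perp)^T+o(1),$$
where $\kappa=1$ in the first case and $\kappa=4/3$ in the second.

Choose $\tau\in\{2,-3/2,-2\}$, and give $w$ the speed $\sigma=\sqrt{1+\tau^2}>1.8$. It has turned through $\pi$ at time 1, in one of two versions.

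- *Straight:* its bearing is $\pi$, and it has flown a short straight distance $\ell>0$, so its radius is $(\sigma-\ell)/\pi$.
- *Turning*, used only for $\tau<0$: its radius is $\sigma/\pi$, its bearing is slightly more than $\pi$, and $\ell=0$.

Place $w$ so that it is at $p$ at time 1, with its own vectors $u,n$ satisfying $m=(u+\tau n)/\sigma$.

An arc of angle at most $\pi$ has chord at least $2/\pi$ times its length. If $\ell$, or the remaining turn, is small enough, then every chord of the path of $w$ that ends at $p$ is at least $0.6$ times the corresponding length. Hence
$$|X^w(t)-X^v(t)|\ge(1.08-s^v)\,|t-1|,$$
and the constant is positive for small $\varepsilon$. In particular, the starting points are distinct. By (2), changing the parameters by $\eta$ changes positions by $O(\eta(1+t))$. So nearby scenarios can collide only near time 1 and near $p$.

Keep $s^v$ exact. A nearby collision requires
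$$g:=T(X^w(t))-t=0 .$$
The function $g$ is smooth in $t$ and in the remaining parameters other than $\xi$. At the nominal collision $g=g_t=0$, and
$$g_{tt}=\begin{cases}\kappa\tau^2+o(1)>0&\text{(straight)},\\ \kappa\tau^2+\pi\tau+o(1)<0&\text{(turning)}.\end{cases}$$
By (2),
$$\frac{\partial g}{\partial s^w}=\frac1\sigma,\qquad \frac{\partial g}{\partial r^w}=-\frac{\pi+2\tau}{\sigma},\qquad \frac{\partial g}{\partial\theta^w}=\frac{\ell\tau}{\sigma}.$$
If $\xi=\theta^v$, then (1) also gives $\partial g/\partial r^v=\varepsilon-\sin\varepsilon>0$. The function $g$ does not depend on the bearing of a vehicle that is still turning. Every parameter on which it does depend has a nonzero partial derivative.

Give each of the latter parameters a short interval with its nominal value at one end. Choose that end so that moving into the interval changes $g$ in the direction of the sign of $g_{tt}$. Give $\xi$, and any bearing on which $g$ does not depend, a short interval with the nominal value in its interior.

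In this box, $g$ vanishes near $t=1$ only when $t=1$ and all its parameters are nominal. The collision is then at $p$, which forces $\xi$ to be nominal. An edge that detects the collision must therefore have $\xi$ free. The signs above impose the following further conditions on it.

| Version | $\tau$ | Speed of $w$ | Path of $w$ |
|---|---|---|---|
| Straight | $2$ | lowest | $O$ |
| Straight | $-3/2$ | lowest | $B$ |
| Straight | $-2$ | lowest | $I$ |
| Turning | $-3/2$ | highest | radius $r_\alpha$ |
| Turning | $-2$ | highest | radius $r_\beta$ |

No edge satisfies two rows, so five edges are needed in the direction of $\xi$.

Finally, the nominal value of $\xi$ can be placed at any relative position inside its interval. It can therefore avoid any given finite set of points. ∎

### 5.2 Exactly Equal Speeds

The hypothesis on speeds cannot be dropped. Let all four speed bounds equal 1. Start vehicle 1 at $(-1,0)$, with radii in $[\varepsilon,2\varepsilon]$ and final directions in $[-100^\circ,100^\circ]$. Let vehicle 2 be its mirror image in the $y$-axis. Mirror-image paths that reach the axis collide there.

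On any edge of $Q$, at least one vehicle has an extreme bearing. At time $t$, that vehicle is at distance at least $t+2\sin10^\circ-O(\varepsilon)$ from the other's starting point. For small $\varepsilon$ it cannot be reached, so no edge contains a collision.

### 5.3 The Ends of a Window

The test edges meet every window, but they need not contain its endpoints. For those, one intermediate parameter per vehicle is the right allowance.

**Proposition 1 (First and last contact).** *At each finite endpoint of a collision window, there is a colliding scenario in which each vehicle has at most one of $r,\theta,s$ in the interior of its interval. In some encounters both vehicles must have one.*

*Proof.* The set of collision times is closed by compactness, so some scenario collides at the endpoint. If a vehicle has $\ell=0$, change its bearing to $\theta_\beta$, which does not move it. The vectors in (2) that belong to its interior parameters are then pairwise independent. If there were two of them, the inverse function theorem would let this vehicle match the position of the other at all nearby times. That is impossible at an endpoint.

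For the second claim, take exact radii, exact unequal speeds, and two small turns whose straight legs meet head-on along a common line at time $t^*$. Put each nominal bearing $\theta^*$ in the interior of a short interval.

In every scenario, the signed gap along the line decreases strictly with time. At time $t^*$, a vehicle's progress along the line has derivative $-\ell\sin(\theta-\theta^*)$ with respect to its bearing, so it is uniquely greatest at $\theta^*$. Up to time $t^*$, only the nominal scenario collides. ∎

This example also shows that Theorem 1 fails if time is cut off at a finite horizon.

## 6 Sound and Complete Checking of a Test Edge

A crossing edge is checked by intersecting arcs and rays, and comparing the ratio of path lengths with the interval for $\lambda$. If two paths share a piece, the ratio is monotone along it.

On each of the other 20 edges, one vehicle has a known trajectory $X(t)$. The other has a known speed $s$, and we work in its frame. Its paths fill a region $D$ bounded by arcs and rays. On $D$ its arrival length $L$ is a single continuous function, either $L_r$ or $M_\theta$. The collisions are the zeros of
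$$g(t)=L(X(t))-st,\qquad X(t)\in D.$$

Cut the time axis at the end of the turn of $X$. Cut it also wherever $X$ meets, joins, or leaves $\partial D$ or, for $M_\theta$, the ray $\psi=\theta/2$. These cuts come from intersections of lines and circles. Discard the intervals on which $X$ is outside $D$.

**Theorem 3 (Critical times).** *Each remaining interval can be cut at a bounded number of further times so that, on each open piece, $g$ is a positive function times a monotone one. The cuts require only linear and quadratic equations, unless both vehicles are turning. In that case they require trigonometric equations of degree at most three and a bounded number of monotone equations.*

*Proof.* On an arc, "degree" refers to trigonometric polynomials in the heading of $X$. An equation of degree one is quadratic in the tangent of half that heading. There are three forms of $L$.

*Linear part of $M_\theta$.* Here $g'$ is constant on a ray and has degree at most one on an arc.

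*Fixed radius.* If $X$ runs along the turning circle, then $g$ is affine. Otherwise $g'=u\cdot\dot X-s$ by (5), and this vanishes only when $u$ makes one of at most two fixed angles with $\dot X$. Each angle prescribes $n$ as a function of time. The point $X$ must then lie on the corresponding tangent line,
$$n\cdot(X-o)=-r,\qquad o=(0,r).$$
This equation is linear in $t$ on a ray. On an arc with center $o'$, the term $n\cdot(X-o')$ is constant, so the equation has degree at most one. If it holds identically, any zero of $g'$ with that angle persists at nearby times. The analytic function $g$ is then constant, so no cut is needed for that angle.

*Turning part of $M_\theta$.* Write $X=(x,y)$, where $y>0$. By (7), $g=(\rho^2/y)\,\tilde g$ with $\tilde g=\psi-sty/\rho^2$. We have
$$\rho^4\tilde g'=V-stN,\qquad V=(x\dot y-y\dot x-sy)\rho^2,\qquad N=\dot y\rho^2-y\,(\rho^2)'.$$
On a ray the cubic terms cancel, leaving a quadratic in $t$.

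On an arc, $N$ has degree at most one and $V$ has degree at most two. If $N\equiv0$, cut at the isolated zeros of $V$. Otherwise, cut at the zeros of $N$ and at the isolated zeros of $V'N-VN'-sN^2$, which has degree at most three. Between these cuts $V/N-st$ is monotone, so at most one further cut in each piece makes $\tilde g$ monotone. The arc spans less than $2\pi$, so the number of cuts is bounded. ∎

A bounded closed piece therefore contains a collision exactly when the values of $g$ at its ends have non-positive product. On an unbounded piece, $g$ itself is monotone, because the turning part of $D$ is bounded. It has a zero exactly when it vanishes at the finite end or its limit at infinity has the strictly opposite sign. Isolated times in $D$ are checked directly.

Together with Theorem 1, this gives a test for point collisions that involves no tiling and no approximation of a wavefront. The test is exact in real arithmetic. We make no claim about the bit complexity of its comparisons.

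## 7 Future Work

The proofs here have not been machine-checked. Adding them to the library of [1] would mainly require the plane topology used in Step 2 of Theorem 1.

It would also be useful to know which other uncertainties preserve an edge theorem. Pilot response delay and a second turn are natural candidates, and Lemma 3 identifies the property to look for.

## 8 Conclusion

The timing surfaces of a turn-to-bearing wave are convex and developable away from three extreme paths. Their differences obey a maximum principle, and this forces every collision window to reach an edge of the parameter box. Unless both speeds are exactly known and equal, 24 fixed edges determine both safety for all time and the worst-case miss distance. No smaller set of edges does so.
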